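# THE SMALLEST MEAN INTEGRATED SQUARE ERROR OF KERNEL ESTIMATES FOR DENSITIES WITH GIVEN TAILS

Claude

*Autonomous unpublished manuscript*

The minimum mean integrated square error over all nonrandom kernels is evaluated for the most favorable density with tail probabilities $O(e^{-V(x)})$, where $V$ increases continuously to infinity. An error of order $n^{-1}$ is possible if and only if $\int_1^\infty V(x)x^{-2}\,dx$ converges. Otherwise the best lower limit of the normalized error is determined, and it is attained by the Fourier integral estimate. For tails $O(e^{-bx})$ the best error is asymptotic to $2b\pi^{-2}n^{-1}\log\log n$. For normal tails the normal density gives the best upper limit, but the best lower limit is only $2/\pi$ times as large.

*Key words and phrases.* Density estimation, kernel estimates, Fourier integral estimate, order of consistency, uncertainty principle.

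**1. Introduction.** Let $X_1,\dots,X_n$ be a sample from a density $f\in L^2$, and consider the estimates $n^{-1}\sum_j K_n(x-X_j)$, where $K_n\in L^2$ is nonrandom but may depend on $f$. Write $\Phi_g(t)=\int e^{itx}g(x)\,dx$ and $\psi=|\Phi_f|^2$. The smallest mean integrated square error (M.I.S.E.) of these estimates, found by Watson and Leadbetter (1963), is

$$J_n^*=\frac1{2\pi}\int\frac{\psi(t)(1-\psi(t))}{1+(n-1)\psi(t)}\,dt. \tag{1.1}$$

The Fourier integral estimate (F.I.E.) has kernel $(\pi x)^{-1}\sin\lambda x$. Let $J_n^F$ be the infimum over $\lambda$ of its M.I.S.E., and let $B_\lambda$ be the space of $g\in L^2$ with $\Phi_g=0$ outside $[-\lambda,\lambda]$. Such functions are called band-limited. By Parseval's formula, with $\|\cdot\|$ the $L^2$ norm,

$$J_n^*\le J_n^F\le \lambda/(\pi n)+\|f-g\|^2\qquad\text{for every } g\in B_\lambda. \tag{1.2}$$

Davis (1977) proved that $J_n^F\le 2J_n^*$ when $\psi$ is monotone on $(0,\infty)$, and showed that band-limited densities are estimated with error of order $n^{-1}$. Later work in this direction includes Chacón, Montanero and Nogales (2007) and Glad, Hjort and Ushakov (2026). These results start from conditions on $\Phi_f$. What is known about a sample, however, is more often the size of its tails, and a band-limited density cannot have even exponential tails. The question considered here is how close to $n^{-1}$ any kernel estimate can come when the tails are prescribed.

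The difficulty is that (1.1) depends only on the measures of the level sets of $\psi$, which may be scattered over the line. For example, let $F_j$ be the Fejér density in $B_{2^{-j}}$ and let $f(x)=\sum_{j\ge1}2^{-j}F_j(x)(1+\cos jx)$. The support of $\Phi_f$ is unbounded but has finite measure, so $nJ_n^*$ is bounded while $nJ_n^F\to\infty$. (Thus the compact support condition given by Davis for $J_n^*=O(n^{-1})$ should read finite measure.) It is conceivable that scattering the frequencies makes light-tailed densities easier to estimate. It will be shown that in the most favorable case it gains nothing asymptotically, even in the constant.

Throughout, $V$ is an even continuous function with $V(0)=0$ which is strictly increasing and unbounded on $[0,\infty)$. Put $T_f(x)=\int_{|u|>x}f(u)\,du$, and let $\mathcal F_V$ be the class of densities $f\in L^2$ with $T_f(x)=O(e^{-V(x)})$. Define

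$$V_n=\min(V,\tfrac12\log n),\qquad I_n=\int_1^\infty V_n(x)x^{-2}\,dx .$$

When $I_n\to\infty$, Section 3 shows that the best lower limit of the M.I.S.E. over $\mathcal F_V$ is of the order $I_n/n$, and that it is the same for $J_n^*$ and $J_n^F$. Section 4 evaluates the constant when $V(\sqrt u)$ is concave, and for $V(x)=b|x|^\alpha$, $\alpha\ge1$. Section 5 treats compact support. The density is always fixed as $n\to\infty$, and $\psi$ is not assumed monotone.

The closest earlier results are uncertainty principles. Those of Hardy (1933), Ingham (1934) and Morgan (1934) concern decay of $\Phi_f$ along the line, rather than the measure of its level sets. Nazarov's (1993) inequality applies to arbitrary sets. For $V(x)=b|x|^\alpha$ it gives the order $n^{-1}(\log n)^{1-1/\alpha}$ with an unspecified constant, and so misses the factor $\log\log n$ at $\alpha=1$. Intervals were shown to be extremal in the trigonometric Remez inequality by Tikhonov and Yuditskii (2020), and in the Donoho–Stark concentration problem by Abreu and Speckbacher (2026). Theorem 2.1 below is of the same kind, but controls all the tails of a function at once.

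**2. Band-limited functions.** By the Paley–Wiener theorem, $B_\lambda$ consists of the square integrable entire functions of exponential type at most $\lambda$. Fourier inversion gives, for nonnegative integrable $q\in B_\lambda$,

$$\sup q\le(\lambda/\pi)\int q. \tag{2.1}$$

Write $S_\delta(x)=(\delta x)^{-1}\sin\delta x$. A *weight* is a bounded nonnegative even function which is nondecreasing on $[0,\infty)$. The letter $C$ denotes constants which do not depend on $n$.

The first theorem replaces an arbitrary set of frequencies by an interval. The change of variable used in its proof goes back to Boole (1857); compare Stein and Weiss (1959).

THEOREM 2.1. *Let $h\in L^2$, and suppose $\Phi_h$ vanishes outside a set $E$ of measure $2\lambda<\infty$. Then there is $g\in B_\lambda$ with $g(0)=h(0)$ and*

$$\int_{|x|>s}|g|^2\le\int_{|x|>s}|h|^2\qquad\text{for all } s\ge0 .$$

*Consequently $\|ge^W\|\le\|he^W\|$ for every weight $W$.*

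PROOF. Suppose first that $E$ is a finite union of bounded open intervals with disjoint closures. Put

$$R(z)=\exp\int_E\frac{dt}{t-z},\qquad F(z)=\lambda\,\frac{1+R(z)}{1-R(z)} .$$

The function $R$ is rational and real, and on the real line it is negative exactly on $E$. For $\operatorname{Im}z>0$ the integral has imaginary part in $(0,\pi)$. Hence $F$ maps the upper half plane into itself, and for real $t$, $|F(t)|<\lambda$ exactly when $t\in E$. Since $R(z)=1-2\lambda/z+O(z^{-2})$, it follows that

$$F(z)=z+c+\sum_k\frac{c_k}{t_k-z},\qquad c,\ t_k\text{ real},\quad c_k>0 .$$

For real $w$, the equation $F(t)=w$ has one root in each of the intervals into which the poles divide the line. Each root increases with $w$, and their sum is $w$ plus a constant. Therefore $F$ preserves Lebesgue measure, and $Uu=u\circ F$ is an isometry of $L^2$.

Let $H^2$ be the Hardy space of the upper half plane. The functions $(t-\bar w)^{-1}$, $\operatorname{Im}w>0$, span a dense subspace of $H^2$. Their images under $U$ are rational, vanish at infinity, and have no poles in the closed upper half plane. Thus $UH^2\subset H^2$. Also $\operatorname{Im}(F(z)-z)\ge0$ in that half plane, so $e^{is(F(z)-z)}$ is bounded and analytic there for $s\ge0$. Hence $U$ maps $e^{ist}H^2$ into itself, and this is the space of transforms of functions supported in $[s,\infty)$. Since $U$ commutes with complex conjugation, the same holds for $(-\infty,-s]$. So $U$ leaves invariant the space $M_s$ of transforms of functions which vanish on $(-s,s)$.

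Define $g$ by $\Phi_g=U^*\Phi_h$, so that $\langle\Phi_g,u\rangle=\langle\Phi_h,Uu\rangle$. If $u$ vanishes on $(-\lambda,\lambda)$, then $Uu$ vanishes on $E$; thus $g\in B_\lambda$. Taking for $u$ the indicator of $(-\lambda,\lambda)$ gives $g(0)=h(0)$. Taking the supremum over unit vectors $u\in M_s$ gives the stated inequality.

For general $E$, choose finite unions $E_j$ whose symmetric difference with $E$ has measure tending to zero. Apply the result to the functions with transforms $\Phi_h1_{E_j}$, and take a weak limit. The last assertion follows by integration in $s$. ∎

The function $g$ need not be positive. The next lemma recovers a density with little increase in $\lambda$. The thinning of zeros used for this is a standard device in the theory of multipliers (Koosis, 1992, Chapter X).

LEMMA 2.2. *Let $1<\rho<\sqrt2$ and $A>0$, and let $\lambda\ge\lambda_0(\rho,A)$. Suppose $W$ is a weight and some $g\in B_\lambda$ satisfies $g(0)=1$ and $\|ge^W\|\le A$. Then $B_{\rho^3\lambda}$ contains a density $p$ with*

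$$T_p(s)\le e^{-\rho W(s/\rho)},\qquad s\ge1 .$$

PROOF. Take for $g$ the unique minimizer of $\|ge^W\|$ in $B_\lambda$ subject to $g(0)=1$. By uniqueness it is even. Its zeros are real, since replacing a factor $1-z/\zeta$ by $1-z\operatorname{Re}(1/\zeta)$ would reduce the norm if $\zeta$ were not real. By Hadamard's theorem, $g(z)=\prod(1-z^2/x_j^2)$ with $x_j>0$.

Let $N(t)$ count the $x_j\le t$, and put $\theta=\rho^2/2<1$. Let $P$ be the product of the same form with counting function $\lfloor\theta N(t)\rfloor$. For $z=x+iy$, $y>0$, put $\ell(t)=\log|1-z^2/t^2|$. Integration by parts gives

$$\log|P(z)|-\theta\log|g(z)|=\int_0^\infty\big(\theta N(t)-\lfloor\theta N(t)\rfloor\big)\ell'(t)\,dt .$$

If $|x|\le y$, then $\ell$ is decreasing. Otherwise it decreases to the value $\log(2|x|y/|z|^2)\ge\log(y/|x|)$ and then increases to zero. Therefore

$$|P(z)|\le\max(1,|x|/y)\,|g(z)|^\theta. \tag{2.2}$$

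Since $|P(z)|\le P(i|z|)$, the type of $P$ is at most $\theta\lambda$.

Now let $|x|\ge1$ and $y=1/\lambda$, and let $\Pi$ be the Poisson measure of the point $x+iy$. Its density is at most $\lambda/\pi$. For large $\lambda$ it gives mass at least $1/\rho$ to $\{t:|t|\ge|x|/\rho\}$. Since $e^{i\lambda z}g(z)$ is bounded in the upper half plane, Jensen's inequality gives

$$\log|g(x+iy)|\le1+\int\log|g|\,d\Pi\le1+\tfrac12\log(\lambda A^2/\pi)-\rho^{-1}W(x/\rho).$$

The zeros of $P$ are real, so $|P(x)|\le|P(x+iy)|$. By (2.2),

$$P(x)^2\le C\lambda^3x^2e^{-\rho W(x/\rho)},\qquad |x|\ge1,$$

where $C$ depends only on $\rho$ and $A$.

Put $q=P^2S_\delta^6$ with $6\delta=(\rho^3-\rho^2)\lambda$. Then $q\in B_{\rho^3\lambda}$ and $q(0)=1$, so $\int q\ge\pi/(\rho^3\lambda)$ by (2.1). The density $p=q/\int q$ is at most $C\lambda^{-2}x^{-4}e^{-\rho W(x/\rho)}$ for $|x|\ge1$, and the lemma follows. ∎

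**3. The best order of consistency.** For $n\ge2$ define

$$\tau_n=\inf\{\lambda:\ B_\lambda\text{ contains a density } p \text{ with } T_p(x)\le e^{-V_n(x)}\text{ for all } x\ge1\}.$$

Thus $\tau_n$ is the narrowest band compatible with the tail bound down to probabilities of size $n^{-1/2}$. To estimate it, put

$$\Lambda_n(r)=\frac2\pi\int_r^\infty\frac{V_n(x)\,dx}{x\sqrt{x^2-r^2}},\qquad w_r(x)=r-\sqrt{(r^2-x^2)_+}\,.$$

Note that $w_r(x)/r$ is nonincreasing in $r$.

LEMMA 3.1. *For each $\rho>1$ there is a constant $C=C(\rho,V)$ with the following properties.*

(i) *$\tau_n\ge\rho^{-1}\Lambda_n(r)-C$ for every $r\ge1$.*

(ii) *If $\mu$ is a measure on $(0,\infty)$ with bounded support and finite mass $|\mu|$, and $\int w_r(x)\,d\mu(r)\ge V_n(x)$ for $x\ge1$, then $\tau_n\le\rho^2|\mu|+C$.*

PROOF. (i) Let $p\in B_\lambda$ be as in the definition of $\tau_n$, and let $g=p*1_{[-1,1]}$. Then $0\le g\le1$ and $g(0)\ge1-e^{-V_2(1)}>0$. Also $g(x)\le T_p(|x|-1)$, so $g(x)\le Ce^{-V_n(x/\rho)}$ for all $x$.

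Put $s=\rho r$, and slit the plane along the real half lines $|x|\ge s$. In the slit plane $\operatorname{Re}\sqrt{s^2-z^2}\ge|\operatorname{Im}z|$, while $|g(z)|\le e^{\lambda|\operatorname{Im}z|}$. So $\log|g(z)|-\lambda\operatorname{Re}\sqrt{s^2-z^2}$ is subharmonic and bounded above. Harmonic measure at the origin has density $s/(\pi|x|\sqrt{x^2-s^2})$ on the slits. Hence

$$\log g(0)-\lambda\rho r\le\log C-r\Lambda_n(r),$$

which gives (i).

(ii) Put $r_j=\rho^j$ for $j\ge0$. Let $\ell_j$ be the integral of $r\,d\mu(r)$ over $[r_j,r_{j+1})$ for $j\ge1$, and over $(0,\rho)$ for $j=0$. Then $\sum\ell_j/r_j\le\rho|\mu|$ and

$$\sum_j\ell_jw_{r_j}(x)/r_j\ge V_n(x),\qquad x\ge1 .$$

Define $a_j\ge0$ by $\cosh^2a_j=e^{\ell_j}$, so that $2a_j\le\ell_j+\log4$. The finite product

$$Q(x)=\prod_j e^{-\ell_j}\cos^2\Big(a_j\sqrt{x^2/r_j^2-1}\Big)$$

is entire and nonnegative, with $Q(0)=1$. Its type is at most $M=\rho|\mu|+C$. By convexity, $\log\cosh(au)\le u\log\cosh a$ for $0\le u\le1$. So the $j$th factor is at most $\exp(-\ell_jw_{r_j}(x)/r_j)$, and $Q(x)\le e^{-V_n(x)}$ for $|x|\ge1$.

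Take $\delta=\sqrt M+2$, so that $M+2\delta\le\delta^2$, and let $p$ be the density proportional to $QS_\delta^2$. By (2.1), $p(x)\le(\pi x^2)^{-1}e^{-V_n(x)}$ for $|x|\ge1$. Hence $\tau_n\le M+2\delta$, which gives (ii). ∎

In (i) take $r=1$. In (ii) take the measure $r^{-1}dV_n(r)$ on $(1,\infty)$ together with an atom of mass $V_n(1)$ at $1$; the total mass is $I_n$. It follows that $\tau_n$ is bounded if and only if $I_n$ is, and that otherwise

$$(2/\pi+o(1))I_n\le\tau_n\le(1+o(1))I_n . \tag{3.1}$$

In particular $\tau_n=O(\log n)$.

THEOREM 3.2. *If $\int_1^\infty V(x)x^{-2}\,dx<\infty$, then $J_n^F=O(n^{-1})$ for some $f\in\mathcal F_V$. If the integral diverges, then*

$$\min_{f\in\mathcal F_V}\liminf_{n\to\infty}\frac{\pi nJ_n^*}{\tau_n}=\min_{f\in\mathcal F_V}\liminf_{n\to\infty}\frac{\pi nJ_n^F}{\tau_n}=1 .$$

PROOF. In the convergent case, which is Ingham's, the densities in the definition of $\tau_n$ may all be taken in one space $B_\lambda$. They form a tight sequence, and any weak limit is a density in $\mathcal F_V\cap B_\lambda$. Then (1.2) applies. Assume from now on that the integral diverges, so that $\tau_n\to\infty$.

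For any $\rho>1$, let $E_n=\{t:n\psi(t)>(\rho-1)^{-1}\}$. The integrand in (1.1) is at least $(1-\psi)/(\rho n)$ on $E_n$. For large $n$ it is at least $\psi/C$ off $E_n$. Thus every density $f\in L^2$ satisfies, for large $n$,

$$|E_n|\le2\pi\rho nJ_n^*+\int\psi,\qquad \int_{E_n^c}\psi\le CJ_n^* . \tag{3.2}$$

*Lower bound.* Let $f\in\mathcal F_V$ and $\gamma>0$, and suppose $\pi nJ_n^*\le\gamma\tau_n$ along a subsequence. It is enough to show $\gamma\ge1$. Fix $1<\rho<\sqrt2$ and let $f_n$ have transform $\Phi_f1_{E_n}$. By (3.2), for large $n$ in the subsequence,

$$|E_n|\le2\lambda,\quad\text{where }\lambda=\rho^2\gamma\tau_n,\qquad\text{and}\qquad\|f-f_n\|^2\le Cn^{-1}\log n .$$

Choose $a$ with $T_f(a)<\frac12$, and put

$$k=1_{[-a,a]},\qquad h=k*f_n,\qquad W(x)=\rho^{-1}V_n(x/\rho).$$

Then $h(0)\ge\frac12$ for large $n$. Since $e^{2W}\le n^{1/\rho}$, the norm $\|(h-k*f)e^W\|$ tends to zero. By Young's inequality, for $s\ge0$,

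$$\int_{|x|>s}(k*f)^2\le2a\,T_f(s-a)^2\le Ce^{-2V(s/\rho)} .$$

Summing over the sets $j\le V(x/\rho)<j+1$ gives

$$\|(k*f)e^W\|^2\le C\sum_{j\ge0}e^{2(j+1)/\rho-2j}<\infty .$$

Hence $\|he^W\|$ is bounded in $n$.

Theorem 2.1 now gives $g\in B_\lambda$ with $g(0)=1$ and $\|ge^W\|\le A$, where $A$ does not depend on $n$. Lemma 2.2 gives a density $p\in B_{\rho^3\lambda}$ with $T_p(s)\le e^{-V_n(s/\rho^2)}$ for $s\ge1$. The density $\rho^2p(\rho^2x)$ is then admissible in the definition of $\tau_n$. Therefore $\tau_n\le\rho^5\lambda=\rho^7\gamma\tau_n$, and $\gamma\ge1$ follows as $\rho\to1$.

*Attainment.* Let $\mathcal X$ be the closure of the continuous densities with compact support in the norm

$$\|f\|_V=\sup_x(1+x^2)e^{V(x)}|f(x)| .$$

This is a complete metric space contained in $\mathcal F_V$. As an infimum of continuous functions, $J_n^F$ is upper semicontinuous on $\mathcal X$. Hence the sets

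$$G_m=\{f\in\mathcal X:\ \pi nJ_n^F<(1+m^{-1})\tau_n\text{ for some } n\ge m\}$$

are open. By Baire's theorem it is enough to prove that they are dense.

Let $f$ be a continuous density supported in $[-a,a]$, and fix $\rho>1$. Choose $p_n\in B_{\rho\tau_n}$ as in the definition of $\tau_n$. Since $T_{p_n}(1)\le e^{-V_2(1)}<1$, there are points $\xi_n\in[-1,1]$ with $p_n(\xi_n)$ bounded away from zero. Form the density

$$q_n(y)=c_n\,p_n(\xi_n+\rho y)S_\delta(y)^2,\qquad2\delta=(\rho^3-\rho^2)\tau_n .$$

It belongs to $B_{\rho^3\tau_n}$, and $c_n\le C\tau_n$ by (2.1). Since $\rho y-1\ge y+a$ for large $y$,

$$T_{q_n}(y)\le C\tau_n^{-1}y^{-2}T_{p_n}(\rho y-1)\le C\tau_n^{-1}y^{-2}e^{-V_n(y+a)},\qquad y>0 .$$

Thus $u_n=f*q_n$ converges uniformly to $f$, and

$$u_n(x)\le C\tau_n^{-1}(1+x^2)^{-1}e^{-V_n(x)},\qquad|x|\ge a+1. \tag{3.3}$$

Put $\chi_n=\min(1,(\frac12\log n+1-V)_+)$. Where $\chi_n>0$ one has $V\le V_n+1$, so (3.3) gives $\|\chi_nu_n-f\|_V\to0$. In particular $Z_n=\int\chi_nu_n\to1$, and the densities $\chi_nu_n/Z_n$ tend to $f$ in $\mathcal X$. Where $\chi_n<1$ one has $e^{-V_n}=n^{-1/2}$, so (3.3) also gives $\|\chi_nu_n-u_n\|^2=o(n^{-1})$. Since $u_n\in B_{\rho^3\tau_n}$, (1.2) shows that the density $\chi_nu_n/Z_n$ has $\pi nJ_n^F\le\rho^3\tau_n+o(1)$. If $\rho^3<1+m^{-1}$, it belongs to $G_m$ for large $n$. ∎

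The proof shows that the minimum is attained on a residual subset of $\mathcal X$. For each density in that subset, $J_n^*/J_n^F\to1$ along a subsequence.

**4. Tails which decrease exponentially.** The first result applies to all tails which are, in a regular way, no lighter than normal tails.

THEOREM 4.1. *If $V(\sqrt u)$ is concave for $u\ge0$ and $I_n\to\infty$, then*

$$\min_{f\in\mathcal F_V}\liminf_{n\to\infty}nJ_n^*/I_n=2/\pi^2 .$$

*The same holds for $J_n^F$.*

PROOF. By concavity, $V_n(x)=\int\min(x^2,s^2)\,d\nu(s)$ for a measure $\nu$ on $(0,\infty)$ with bounded support. Differentiation in $x$ verifies that

$$\min(x^2,s^2)=\frac4\pi\int_0^s w_r(x)\frac{r\,dr}{\sqrt{s^2-r^2}} .$$

For $s\ge1$ the measure in $r$ on the right has mass

$$\frac{4s}\pi=\frac2\pi\Big(1+\int_1^\infty\min(x^2,s^2)x^{-2}\,dx\Big).$$

Integrate these measures with respect to $\nu$ over $s\ge1$. Add an atom of mass $V(1)$ at $r=1$, which covers the contribution of $s<1$. Since $\nu[1,\infty)\le V(1)$, the result is a measure for Lemma 3.1(ii) of mass at most $(2/\pi)I_n+2V(1)$. By (3.1), $\tau_n\sim(2/\pi)I_n$, and Theorem 3.2 applies. ∎

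For the rest of this section let $V(x)=b|x|^\alpha$ with $b>0$. If $\alpha<1$, the order $n^{-1}$ is attained. If $\alpha>1$, put $\beta=\alpha/(\alpha-1)$. Define $c_\alpha=2\beta/\pi$ for $1<\alpha\le2$, and for $\alpha>2$ define

$$c_\alpha=\max_{0<r\le1}\frac1r\int_0^rG(u)\,du,\qquad G(r)=\frac{2\alpha}\pi\int_r^1\frac{x^{\alpha-1}\,dx}{\sqrt{x^2-r^2}} .$$

THEOREM 4.2. *For $\alpha=1$,*

$$\min_{f\in\mathcal F_V}\liminf_{n\to\infty}\frac{nJ_n^*}{\log\log n}=\frac{2b}{\pi^2}.$$

*For $\alpha>1$,*

$$\min_{f\in\mathcal F_V}\liminf_{n\to\infty}\frac{nJ_n^*}{(\log n)^{1/\beta}}=\frac{c_\alpha b^{1/\alpha}}{2^{1/\beta}\pi}.$$

*The same holds for $J_n^F$. Moreover $c_\alpha>2\beta/\pi$ for $\alpha>2$, and $c_\alpha\to1$ as $\alpha\to\infty$.*

PROOF. Put $L=\frac12\log n$ and $x_n=(L/b)^{1/\alpha}$. Then $I_n\sim b\log\log n$ for $\alpha=1$, and $I_n\sim\beta L/x_n$ for $\alpha>1$. So Theorem 4.1 covers $\alpha\le2$. For $\alpha>2$ it is to be shown that $\tau_n\sim c_\alpha L/x_n$.

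Let $v(x)=\min(|x|^\alpha,1)$, so that $V_n(x)=Lv(x/x_n)$. Writing $v(x)=\int_0^1\alpha u^{\alpha-1}1_{\{u<|x|\}}\,du$ and changing the order of integration gives, for $0<r\le1$,

$$\Lambda(r):=\frac2\pi\int_r^\infty\frac{v(x)\,dx}{x\sqrt{x^2-r^2}}=\frac1r\int_0^rG(u)\,du .$$

Next, $\partial_rw_r(x)=1-1_{\{r>|x|\}}\,r(r^2-x^2)^{-1/2}$, and therefore

$$\frac2\pi\int_0^u\frac{\partial_rw_r(x)}{\sqrt{u^2-r^2}}\,dr=1_{\{u<|x|\}},\qquad u\ne|x| .$$

Multiply by $\alpha u^{\alpha-1}$, integrate over $0<u<1$, and integrate by parts in $r$. Since $G(1-)=0$,

$$v(x)=-\int_0^1w_r(x)G'(r)\,dr. \tag{4.1}$$

The substitution $x=ry$ in $G$ gives $rG'=(\alpha-1)G-(2\alpha/\pi)(1-r^2)^{-1/2}$. Hence

$$(r^{2-\alpha}G')'=-(2\alpha/\pi)r^{2-\alpha}(1-r^2)^{-3/2}<0 .$$

So $G'$ changes sign at most once, and then from positive to negative. Also $G(r)=(2\alpha/\pi)\int_0^{\sqrt{1-r^2}}(r^2+s^2)^{\alpha/2-1}\,ds$, and Fatou's lemma gives

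$$\liminf_{r\to0}\frac{G(r)-G(0)}{r^2}\ge\frac\alpha\pi\Big((\alpha-2)\int_0^1s^{\alpha-4}\,ds-1\Big)>0 .$$

Thus $c_\alpha>G(0)=2\beta/\pi$. Since $\Lambda(1)=1>G(1-)$, the maximum of $\Lambda$ is attained at some $r_0\in(0,1)$, and there $G(r_0)=\Lambda(r_0)=c_\alpha$. It follows that $\int_0^{r_0}rG'(r)\,dr=0$, so $G'$ changes sign before $r_0$.

Let $d\mu=-G'(r)\,dr$ on $(r_0,1)$. This is a positive measure of mass $c_\alpha$. By (4.1),

$$\int w_r(x)\,d\mu(r)-v(x)=\int_0^{r_0}\frac{w_r(x)}r\,rG'(r)\,dr\ge0 .$$

The inequality holds because $w_r(x)/r$ is nonincreasing, while $rG'(r)$ is first positive, then negative, and has integral zero.

Dilate $\mu$ by $x_n$ and multiply it by $L/x_n$. Lemma 3.1(ii) gives $\tau_n\le(c_\alpha+o(1))L/x_n$, and Lemma 3.1(i) with $r=r_0x_n$ gives the reverse inequality. Finally $1=\Lambda(1)\le c_\alpha\le\beta$ by (3.1), so $c_\alpha\to1$. ∎

Theorems 4.1 and 4.2 show that neither constant in (3.1) can be improved.

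A lower limit may be approached only along a sparse sequence of sample sizes. The next theorem gives the best that one density can do for all large $n$. For $\alpha>1$ put

$$\kappa=\frac{(\alpha b)^{1-\beta}}\beta,\qquad D=\kappa s_\alpha,\qquad s_\alpha=\begin{cases}\sin\frac{\pi(\beta-1)}2,&\alpha\ge2,\\[2pt] \big(\sin\frac{\pi(\alpha-1)}2\big)^{\beta-1},&\alpha\le2.\end{cases}$$

The number $D$ is the constant of Morgan (1934). The sharpness part of his theorem states that for every $D'<D$ there is a nonzero $g$ with $g(x)=O(e^{-b|x|^\alpha})$ and $\Phi_g(t)=O(e^{-D'|t|^\beta})$. (For $\alpha=2$ take a normal density.)

THEOREM 4.3. *For $\alpha=1$ there is $f\in\mathcal F_V$ for which $nJ_n^*/\log\log n\to2b/\pi^2$. For $\alpha>1$,*

$$\inf_{f\in\mathcal F_V}\limsup_{n\to\infty}\frac{nJ_n^*}{(\log n)^{1/\beta}}=\frac1{\pi(2D)^{1/\beta}} .$$

*The same holds for $J_n^F$.*

PROOF. For $\alpha=1$, let $\Phi_g(t)=\exp(-t^2-\cosh(\pi t/b))$. Moving the inversion integral to $\operatorname{Im}t=\pm b/2$ gives $g(x)=O(e^{-b|x|/2})$. So $f=g^2/\|g\|^2$ belongs to $\mathcal F_V$. By convexity of $\cosh$,

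$$|\Phi_f(t)|\le C(\Phi_g*\Phi_g)(t)\le C\exp(-2\cosh(\pi t/2b)).$$

Use (1.2) with $\lambda=(2b/\pi)\log\log n$, together with Theorem 4.2.

Let $\alpha>1$ and $D''<D'<D$. Take Morgan's function $g$ with $b/2$ in place of $b$; this multiplies $D$ by $2^{\beta-1}$. Then $f=|g|^2/\|g\|^2\in\mathcal F_V$. Since $2^{\beta-1}(|s|^\beta+|t-s|^\beta)\ge|t|^\beta$, it follows that $\Phi_f(t)=O(e^{-D''|t|^\beta})$. The upper bound follows from (1.2) with $\lambda=(\log n/(2D''))^{1/\beta}$.

For the lower bound let $f\in\mathcal F_V$ and $\kappa'>\kappa$. Since $\sup_{x>0}(xy-bx^\alpha)=\kappa y^\beta$ for $y>0$, the function $\Phi_f$ is entire, and $u=\log|\Phi_f|$ satisfies

$$u(z)\le\kappa'|\operatorname{Im}z|^\beta+C .$$

As $u$ is subharmonic and $u(0)=0$, also $\int_0^{2\pi}|u(re^{i\theta})|\,d\theta\le Cr^\beta$ for $r\ge1$.

Define a continuous function $\chi\ge0$ of period $\pi$ as follows, for $|\theta|\le\pi/2$.

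- If $\alpha\ge2$, let $\chi(\theta)=\sin\beta|\theta|$. In each period $\chi''+\beta^2\chi$ consists of a mass $2\beta$ at $0$ and a mass $2\beta s_\alpha$ at $\pi/2$.
- If $\alpha<2$, let $\theta_0=\pi(\alpha-1)/2$ and $\chi(\theta)=\sin(\beta(\theta_0-|\theta|)_+)$. The masses are now $2\beta\sin\theta_0$ at $0$ and $\beta$ at each of $\pm\theta_0$.

In both cases the integral of $|\sin\theta|^\beta$ over a period against this measure is $s_\alpha$ times the mass at $0$.

Let $0\le\eta\le1$ be smooth, equal to $1$ on $[2,R]$ and to $0$ outside $[1,2R]$, with $r\eta'$ and $r^2\eta''$ bounded uniformly in $R$. By subharmonicity, the integral of $u$ against the Laplacian of $r^{-\beta}\chi(\theta)\eta(r)$ is nonnegative. This Laplacian is $r^{-\beta-2}\eta\,(\chi''+\beta^2\chi)$, plus terms of size $O(r^{-\beta-2})$ on the two annuli where $\eta$ varies. Those terms contribute $O(1)$. On the real line $u$ is even and nonpositive, so

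$$\int_2^R-u(t)\,t^{-\beta-1}\,dt\le\kappa's_\alpha\log R+C. \tag{4.2}$$

Suppose the upper limit for $f$ is less than $\pi^{-1}(2D')^{-1/\beta}$. By (3.2) with $\rho$ close to $1$, the set $\{t>0:-u(t)<\ell\}$ has measure at most $(\ell/D')^{1/\beta}+C$ for all $\ell\ge0$. The increasing rearrangement of $-u$ on $[2,R]$ is therefore at least $D'(t-C)_+^\beta$. Since $t^{-\beta-1}$ decreases, the left side of (4.2) is at least $D'\log R-C$. Letting $R\to\infty$ and then $\kappa'\to\kappa$ gives $D'\le D$. ∎

For $V(x)=x^2/(2\sigma^2)$, the constant in Theorem 4.3 is $(\pi\sigma)^{-1}$. This is the limit found by Watson and Leadbetter for the normal density with variance $\sigma^2$. The constant in Theorem 4.2 is $2/(\pi^2\sigma)$. So no density with these tails is asymptotically easier to estimate than the normal at all large sample sizes. Yet some are easier, by the factor $2/\pi$ and no more, along a subsequence.

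**5. Densities with compact support.** Here the possible orders are described by a series test. It follows from (3.2) and two classical results. The first is the theorem of Paley and Wiener (1934) that $\int|\log|\Phi_f(t)||(1+t^2)^{-1}\,dt<\infty$ for every nonzero $f\in L^2$ vanishing on a half line. The second is Ingham's construction by repeated convolution.

THEOREM 5.1. *If a density $f\in L^2$ vanishes on a half line, then $\sum(n^2J_n^*)^{-1}<\infty$. Conversely, if $H(n)>0$, $n/H(n)$ is nondecreasing, and $\sum H(n)/n^2<\infty$, then $J_n^F=O(1/H(n))$ for some density with compact support.*

PROOF. Let $m_n$ be the measure of $\{t>0:\psi(t)>1/n\}$. By (1.1), $nJ_n^*$ is positive and nondecreasing. So (3.2) with $\rho=2$ gives $1+m_n\le CnJ_n^*$. Also

$$\sum_n\frac1{n(1+m_n)}\le\sum_n\frac1n\int_{t>0,\ \psi\le1/n}\frac{dt}{(1+t)^2}\le\int_0^\infty\frac{1-\log\psi(t)}{(1+t)^2}\,dt<\infty .$$

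For the converse put $\lambda_n=n/H(n)$ and $a_j=2/\lambda_{2^j}$, $j\ge0$. By the condensation test, $\sum a_j<\infty$. Let $f$ be the density of a sum of independent variables uniform on $[-a_j,a_j]$. If $2^k\le n<2^{k+1}$ and $|t|\ge\lambda_n$, each of the first $k+1$ factors of $\Phi_f(t)$ has modulus at most $\lambda_n/(2|t|)$. Hence $\psi(t)\le\lambda_n^2/(nt)^2$, and (1.2) gives $J_n^F\le2\lambda_n/(\pi n)$. ∎

Thus no density of a positive random variable has $J_n^*=O(n^{-1}\log n\,\log\log n)$. For each $\varepsilon>0$, some density with compact support has $J_n^F=O(n^{-1}\log n\,(\log\log n)^{1+\varepsilon})$.

**6. Summary.** Light tails limit the accuracy of every estimate with a nonrandom kernel, however smooth the density may be. For tail probabilities $O(e^{-V(x)})$, the order $n^{-1}$ is possible exactly when $\int_1^\infty V(x)x^{-2}\,dx$ converges. Otherwise the best error, in the sense of lower limits, is $\tau_n/(\pi n)$, where $\tau_n$ lies asymptotically between $(2/\pi)I_n$ and $I_n$. The constant has been made explicit when $V(\sqrt u)$ is concave and when $V$ is a power. The factor lost relative to $n^{-1}$ is $\log\log n$ for exponential tails, $(\log n)^{1/2}$ for normal tails, and slightly more than $\log n$ for compact support.

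For a particular density whose characteristic function is not monotone, the Fourier integral estimate may be of worse order than the optimal kernel estimate. For the most favorable densities in these tail classes, the two have the same best constant.
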